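\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Integral control of infinite order for mechanical systems\\ with smooth perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discontinuous integrator cancels a Lipschitz perturbation in finite time with a continuous control, but the discontinuity remains in the derivative of the control. We determine when it can be removed from all derivatives. Consider a chain of integrators with measured position and a matched perturbation with $|\rho^{(k)}|\le M_k$ for all $k$, where $(M_k)$ satisfies a standard regularity condition. Exact finite time rejection by a feedback that obeys $|u^{(k)}|\le\kappa M_k$, for all $k$ and all measured signals, is possible if and only if $\kappa>1$ and $\sum M_{k-1}/M_k<\infty$. The controller is continuous and time invariant. It has finite memory, but it is not finite dimensional. It extends, semiglobally, to uncertain fully actuated mechanical systems with known Gevrey bounds. For a scalar chain with Gevrey perturbations of order $s>1$, a second exact controller has a compensation error of optimal order under noise, and smaller than every power of the time constant of an unmodelled linear actuator. Its control has Gevrey order $s+2$, which is the lowest order compatible with this accuracy.
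\end{abstract}

\section{Introduction}

The system studied in this paper is
\begin{equation}
y^{(n)}=f(t,x)+b(t,x)\,u,\qquad x=(y,\dot y,\dots,y^{(n-1)}),
\label{eq:nonlinear}
\end{equation}
where the tracking error $y\in\R^d$ is measured and $u\in\R^d$ is the control. For a fully actuated mechanical system $n=2$, $b$ is the inverse of the inertia matrix, and $f$ collects the other forces and the acceleration of the reference. The basic case is the perturbed chain of integrators
\begin{equation}
y^{(n)}=u+\rho(t).
\label{eq:chain}
\end{equation}
The task is to reach $x=0$ in finite time and to stay there, without a dynamical model of $\rho$.

If $\rho$ is bounded, Higher Order Sliding Mode (HOSM) controllers do this with a discontinuous $u$ \cite{Lev03,Lev05}, and the control chatters. If $\dot\rho$ is bounded, the relay can be placed behind an integrator. For $n=1$ this is the Super-Twisting algorithm \cite{Lev93}. For $n=2$ Moreno \cite{Mor15} proposed, as the simplest member of a family,
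\begin{equation}
u=-k_1\lceil y\rfloor^{1/3}-k_2\lceil\dot y\rfloor^{1/2}+z,\qquad \dot z=-k_3\lceil y\rfloor^{0},
\label{eq:moreno}
\end{equation}
with a continuous observer for $\dot y$. Related laws \cite{Kam16,Tor17}, designs for every $n$ \cite{Chi15,Mer20} and discretizations of optimal order \cite{Zap26} are now available. More generally, if $\rho^{(m)}$ is bounded one can put $m$ integrators between a HOSM controller and the plant \cite{Lev03}.

All these designs move the discontinuity to a finite depth, and some derivative of $u$ still chatters. Parasitic dynamics produce oscillations \cite{Boi05}. With noise of size $\eps$, and a delay or actuator time constant $\mu$, the homogeneous designs bound the compensation error $y^{(n)}$ by a multiple of
\begin{equation}
\eps^{m/(n+m)}+\mu^{m},
\label{eq:finiteorder}
\end{equation}
see \cite{Lev05,LevFri10}. This raises the question of the case $m=\infty$: can a smooth perturbation be cancelled exactly, in finite time, with no chattering in any derivative of the control? It is not enough to ask for a smooth $u$ in the ideal loop, since every exact controller eventually produces $u=-\rho$. The integrator in (\ref{eq:moreno}) is useful because $|\dot z|\le k_3$ holds \emph{whatever is measured}. We ask for a guarantee of this kind on all derivatives at once.

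We answer this question for perturbations with
\begin{equation}
|\rho^{(k)}(t)|\le M_k,\qquad t\ge0,\quad k=0,1,2,\dots,
\label{eq:class}
\end{equation}
where $(M_k)$ satisfies the regularity condition (\ref{eq:regular}) below. The control can obey the same bounds as the perturbation, up to any factor $\kappa>1$, exactly when the Denjoy--Carleman series $\sum M_{k-1}/M_k$ converges. Necessity is a direct consequence of the Denjoy--Carleman theorem, and the work lies in the construction of the feedback. Since $\kappa$ can be close to one, the perturbation may depend on the control itself. This gives a semiglobal result for (\ref{eq:nonlinear}) with unknown Gevrey functions $f$ and $b$. For (\ref{eq:chain}) with Gevrey perturbations we also find what replaces (\ref{eq:finiteorder}).

Several ingredients come from earlier work. The residual that drives the integral term is that of a disturbance observer \cite{Ohn96}. An exact first order differentiator with finite memory was given in \cite{See23}. Our lower bounds for noise use the usual argument of indistinguishable signals \cite{Lev17}. Gevrey functions are a standard tool of open loop motion planning \cite{Lar00}. We also use infinite convolutions \cite{Hor90}, Artstein's reduction \cite{Art82}, an averaging over separated scales familiar from the theory of M-ideals \cite{Har93}, and a comparison of successive linear estimates in the spirit of Lepski \cite{Lep90}.

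Section \ref{sec:main} states and discusses the results, and Section \ref{sec:proofs} constructs the controllers and gives the proofs. Section \ref{sec:example} treats an example and Section \ref{sec:conclusion} concludes.

\begin{notation}
We write $\lceil r\rfloor^{a}=|r|^{a}\operatorname{sign}r$, and $\sat_L$ is the projection onto $[-L,L]$. The Euclidean norm and its induced norms are $|\cdot|$, and $|\cdot|_1$ is the $L^1$ norm or the total variation of a measure. For an interval $I$,
\[
\|g\|_{K,I}=\max_{0\le k\le K}\ \sup_{t\in I}\frac{|g^{(k)}(t)|}{M_k},\qquad \|g\|_I=\sup_K\|g\|_{K,I},
\]
and $I$ is omitted if $I=\R$. We put $[g]=\limsup_{t\to\infty}|g(t)|$. The uniform probability density on $[0,h]$ is $\pi_h$. An operator has \emph{memory} $T$ if its output at time $t$ depends only on its input on $[t-T,t]$. The positive constants $C$ and $c$ may change from line to line.
\end{notation}

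\section{Integral Controller of Infinite Order}
\label{sec:main}

Let $M_k>0$ and $\theta_k=M_{k-1}/M_k$. We call $(M_k)$ \emph{regular} if, for some $C_0$,
\begin{equation}
l\,\theta_l\le C_0\,k\,\theta_k\qquad\text{for all } l\ge k\ge1 .
\label{eq:regular}
\end{equation}
This holds whenever $M_k/k!$ is logarithmically convex, and in particular for the Gevrey sequences $M_k=L\Lambda^kk!^s$ with $s\ge1$.

To include the imperfections that cause chattering we replace (\ref{eq:chain}) by
\begin{equation}
y^{(n)}=\alpha*u+\rho,\qquad y_m=y+\nu,\qquad t\ge0 .
\label{eq:loop}
\end{equation}
The controller reads only $y_m$. The noise $\nu$ is measurable and $|\nu|\le\eps$. The actuator $\alpha$ is a finite signed measure on $[0,\infty)$ of mass one, with $\int r\,d|\alpha|(r)\le\mu$. This covers delays and fast stable linear actuators of any order. The controller does not know $\alpha$, $\eps$ or $\mu$. The loop is \emph{ideal} if $\eps=\mu=0$. The signals $\rho$, $y_m$ and those of the controller are zero for $t<0$.

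We use the following terms for a causal controller.
\begin{itemize}
\item It \emph{has bounds} $U_k$ if, for every locally integrable $y_m$, every control that it produces is $C^\infty$ and satisfies $|u^{(k)}|\le U_k$ for all $k\ge0$.
\item It is \emph{exact} if, in the ideal loop, solutions exist on $[0,\infty)$ for every $x(0)$ and every $\rho$ satisfying (\ref{eq:class}), and all of them have $x=0$ after a time that depends only on a bound for $|x(0)|$.
\item It is \emph{robust} if, for every $k\ge0$, $[y^{(k)}]\to0$ as $(\eps,\mu)\to0$, uniformly over all solutions of (\ref{eq:loop}) with such $\rho$.
\end{itemize}

Like (\ref{eq:moreno}), our controllers are the sum of a nominal feedback and a term that reconstructs the perturbation:
\begin{equation}
u=p-z,\qquad z=Q\sigma,\qquad \sigma=y_m^{(n)}-u .
\label{eq:controller}
\end{equation}
The nominal feedback $p$ is given in (\ref{eq:nominal}), and the operator $Q$ takes the place of the discontinuous integrator. The distribution $\sigma$ enters only through convolutions $\psi*\sigma=\psi^{(n)}*y_m-\psi*u$ with smooth kernels, so no signal is actually differentiated. The controllers are time invariant and have finite memory. They are also \emph{continuous}: their right hand sides depend continuously on the stored signals in the $L^1$ norm. We do not claim uniqueness of solutions, and the conclusions hold for all of them.

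\begin{theorem}
\label{th:main}
Consider the plant (\ref{eq:loop}) with the perturbations (\ref{eq:class}), where $(M_k)$ is regular. An exact controller with bounds $\kappa M_k$ exists if and only if
\begin{equation}
\kappa>1\qquad\text{and}\qquad\sum_{k=1}^{\infty}\frac{M_{k-1}}{M_k}<\infty .
\label{eq:DC}
\end{equation}
In that case there is one of the form (\ref{eq:controller}) which is robust, continuous, time invariant and of finite memory. \hfill$\blacksquare$
\end{theorem}

The condition $\kappa>1$ corresponds to $k_3>\sup|\dot\rho|$ in (\ref{eq:moreno}). The second condition has no counterpart at finite order. Robustness means that every derivative of $u$ approaches the corresponding derivative of $-\rho$ as the imperfections vanish, so none of them retains a chattering of finite amplitude.

In \cite{Mor15} the perturbation itself may be unbounded. If (\ref{eq:class}) is known only for $k\ge1$, one applies Theorem \ref{th:main} to $y^{(n+1)}=\dot u+\dot\rho$ with the regular sequence $(M_{k+1})$, and integrates the output of the controller once.

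For the uncertain plant (\ref{eq:nonlinear}) the perturbation is $\rho=f+(b-I)u$. Its derivatives contain those of $u$. A construction that lost a factor $A^k$ with $A>1$, or a large constant factor, would not allow us to close this loop. Theorem \ref{th:main} does.

\begin{theorem}
\label{th:mech}
Let $s>1$. Suppose that for every $R$ a constant $C_R\ge1$ is known such that, for $t\ge0$, $|x|\le R$, $l\ge0$ and $w\in\R^d$,
\begin{equation}
|D^lf|,\ |D^lb|\le C_R^{\,l+1}\,l!^s,\qquad w^{T}b\,w\ge|w|^2/C_R ,
\label{eq:gevreydata}
\end{equation}
where $D$ is the derivative with respect to $(t,x)$. For every $R_0$ there is a continuous, time invariant controller of finite memory, with bounds $C^{k+1}k!^s$, for which the following holds. For every such plant (\ref{eq:nonlinear}), $y_m=y$ and $|x(0)|\le R_0$, solutions exist on $[0,\infty)$ and all of them have $x=0$ after a common finite time. If $y_m=y+\nu$ with $|\nu|\le\eps$, then $[y^{(k)}]\to0$ as $\eps\to0$, for every $k$. \hfill$\blacksquare$
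\end{theorem}

Theorem \ref{th:mech} covers rigid robots with analytic dynamics whose reference and external forces satisfy uniform Gevrey bounds. Only the position error is measured, and only bounds on the model are used.

Theorems \ref{th:main} and \ref{th:mech} give no rate for the effect of the imperfections. A second choice of $Q$, a chain of infinitely many integrators with saturated inputs, does. We take $M_k=k!^s$, to which $L\Lambda^kk!^s$ reduces by scaling time and amplitude.

\begin{theorem}
\label{th:accuracy}
Consider the plant (\ref{eq:loop}) with $d=1$ and $M_k=k!^s$, $s>1$. There is an exact, continuous, time invariant controller of finite memory, with bounds $C^{k+1}k!^{s+2}$, such that for all small $\eps,\mu\ge0$ every solution satisfies
\begin{equation}
[x]+[y^{(n)}]\le C\eps\Big(\log\frac1\eps\Big)^{n(s+1)}+C\exp\big(-c\,\mu^{-1/(s+2)}\big).
\label{eq:accuracy}
\end{equation}
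A term is read as zero when its parameter is zero. If $\mu=0$, the bound holds for $|x(t)|+|y^{(n)}(t)|$ after a time that depends only on a bound for $|x(0)|$. \hfill$\blacksquare$
\end{theorem}

So one fixed controller has a compensation error of smaller order than (\ref{eq:finiteorder}) for every $m$. (For $y$ itself the homogeneous designs have a noise term $O(\eps)$, without the logarithm.)

The last result shows how little can be improved. It applies to any causal controller for which closed loop solutions exist and can always be continued to $[0,\infty)$. Fix $x(0)$ and $\mu=0$. Let $W(\eps)$ be the limit, as $t_0\to\infty$, of the supremum of $|y^{(n)}(t)|$ over $t\ge t_0$, all $\rho$ satisfying (\ref{eq:class}), all $|\nu|\le\eps$ and all solutions.

\begin{theorem}
\label{th:lower}
Let $d=1$ and $M_k=k!^s$, $s>1$.
\begin{itemize}
\item[(a)] Every such controller has $W(\eps)\ge c\,\eps(\log(1/\eps))^{n(s+1)}$ for small $\eps$.
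\item[(b)] If it has bounds $C^{k+1}k!^{s'}$ with $s'<s+2$, then $W(\eps)/\big(\eps(\log(1/\eps))^N\big)\to\infty$ as $\eps\to0$, for every $N$.
\item[(c)] For $\alpha=\pi_\mu$ there is a $\rho$ satisfying (\ref{eq:class}) for which every bounded control leaves $[y^{(n)}]\ge\frac12\exp\big(-s(2\pi/\mu)^{1/s}\big)$. \hfill$\blacksquare$
\end{itemize}
\end{theorem}

Thus the power of the logarithm and the Gevrey order $s+2$ in Theorem \ref{th:accuracy} are both sharp. The dependence on $\mu$ has the right form, but we do not determine its best exponent, which lies between $1/(s+2)$ and $1/s$.

\section{Construction of the Controllers and Proofs}
\label{sec:proofs}

We recall two classical facts \cite[Section 1.3]{Hor90}.

\begin{lemma}
\label{lem:classical}
(a) If $h_i>0$ and $\sum h_i<\infty$, then $\Pi=\pi_{h_1}*\pi_{h_2}*\cdots$ is a $C^\infty$ probability density supported in $[0,\sum h_i]$, and $|\Pi^{(k)}|_1\le\prod_{i\le k}(2/h_i)$.

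(b) (Denjoy--Carleman) Let $(\theta_k)$ be nonincreasing with $\sum\theta_k=\infty$. If $|g^{(k)}|\le C^{k+1}M_k$ on an interval for all $k$, and $g$ vanishes on a subinterval, then $g=0$. \hfill$\blacksquare$
\end{lemma}

Suppose that $\sum\theta_k<\infty$. Choose $h_k$ with $h_k/\theta_k\to\infty$ and $\sum h_k\le1/2$, and convolve $\Pi$ with $n$ copies of $\pi_{1/(2n)}$. Since $M_k=M_0/(\theta_1\cdots\theta_k)$, the result is a smooth probability density $\phi$ on $[0,1]$ with
\begin{equation}
\lim_{k\to\infty}h^{-k}\,|\phi^{(k+i)}|_1/M_k=0\qquad\text{for all }h>0,\ 0\le i\le n .
\label{eq:phi}
\end{equation}
We write $\phi_h(t)=\phi(t/h)/h$.

\subsection{The nominal feedback}
\label{sec:nominal}

This part acts on each channel separately, so let $d=1$. With $\Delta=y^{(n)}-p$ the plant is $\dot x=Ax+B(p+\Delta)$, where $(A,B)$ is the chain of $n$ integrators.

The vectors $\int e^{-Ar}B\phi^{(i)}(r)\,dr=\big(\int e^{-Ar}\phi(r)\,dr\big)A^iB$, $0\le i<n$, form a basis, because the matrix in parentheses is unipotent. So there is a row $\beta$ of linear combinations of $\phi,\dots,\phi^{(n-1)}$ with $\int e^{-Ar}B\beta(r)\,dr=I$. Put $G(r)=\int_r^1e^{A(r-r')}B\beta(r')\,dr'$ on $[0,1]$, and $G=0$ elsewhere.

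Let $\gamma$ be a smooth kernel supported in $[0,1]$ with $\gamma*q=q$ for all polynomials $q$ of degree less than $n$. By Taylor's formula there are bounded kernels $\Gamma_i$ supported in $[0,1]$ with $g^{(i)}=\gamma^{(i)}*g+\Gamma_i*g^{(n)}$ for $g\in C^n$ and $0\le i<n$. For a gain $\eta>0$ the nominal feedback and its observer are
\begin{equation}
p=\beta*v,\qquad v_i=-\eta\,\sat_1\lceil\hat\xi_i\rfloor^{1/2},\qquad \hat\xi=\hat x+G*v,\qquad \hat x_{i+1}=\gamma^{(i)}*y_m+\Gamma_i*p .
\label{eq:nominal}
\end{equation}
By (\ref{eq:phi}), $\|p\|\le C\eta$ for every measured signal, with $C$ independent of $\eta$. As in \cite{Mor15}, the observer ignores the perturbation and becomes exact only after the integral term has cancelled it.

\begin{lemma}
\label{lem:nominal}
There are $\delta_0,C>0$ with the following property. Let $0\le\delta\le\delta_0$ and $|\nu|,|\Delta|\le\delta$ on $[t_0,t_1)$, where $0\le t_0<t_1\le\infty$. Then $|x|\le R_1$ on $[t_0,t_1)$, and $|x|+|p|+|\dot p|\le C\delta$ on $[t_0+T_1,t_1)$. Here $R_1$ and $T_1$ depend only on a bound for $|x(t_0)|$.
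\end{lemma}

\begin{IEEEproof}
Put $\xi=x+G*v$, so that $\xi-x$ is bounded by a fixed constant. Since $G(0)=I$, $G(1)=0$ and $G'=AG-B\beta$ on $(0,1)$,
\begin{equation}
\dot\xi=A\xi+v+B\Delta,\qquad\text{that is,}\qquad\dot\xi_i=\xi_{i+1}+v_i,\quad \xi_{n+1}:=\Delta .
\label{eq:xi}
\end{equation}
For $t\ge t_0+1$ we have $\hat x_{i+1}-x_{i+1}=\gamma^{(i)}*\nu-\Gamma_i*\Delta$, and hence $|\hat\xi-\xi|\le C_1\delta$ with $C_1\ge1$. If $|\xi_{i+1}|\le2C_1\delta<|\xi_i|$ and $\delta_0$ is small, then
\[
\frac{d}{dt}|\xi_i|\le2C_1\delta-\eta\min\{1,(|\xi_i|/2)^{1/2}\}\le-\frac\eta2\min\{1,(|\xi_i|/2)^{1/2}\}.
\]
So $\xi_n,\xi_{n-1},\dots,\xi_1$ enter $[-2C_1\delta,2C_1\delta]$ one after another, in finite time, and stay there. By (\ref{eq:xi}) they grow at most polynomially before that. This gives $R_1$ and a bound for the entry time.

Finally, insert $v=\dot\xi-A\xi-B\Delta$ in $p=\beta*v$, $\dot p=\beta'*v$ and $x=\xi-G*v$, and integrate the terms with $\dot\xi$ by parts. One unit of time after the entry all three are $O(\delta)$.
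\end{IEEEproof}

\emph{Existence of solutions.} Each $Q$ below is continuous, and $Q\sigma$ and its derivative have bounds independent of $\sigma$. Consider the convex set of continuous pairs $(u,v)$ that vanish for $t\le0$ and satisfy $|u|\le U_0$ and $|v_i|\le\eta$, where $U_0$ bounds $|p|+|z|$. The plant gives $y_m$, and (\ref{eq:controller}), (\ref{eq:nominal}) give a new pair in the same set. This map is continuous for locally uniform convergence, and its image is locally equicontinuous. The Schauder--Tychonoff theorem gives a solution on $[0,\infty)$. The same argument with a prescribed past continues any solution.

\subsection{Proof of Theorem \ref{th:main}}

\emph{Necessity.} Let $\kappa\le1$ and $\rho=(M_0,0,\dots,0)$. The first component of $y^{(n-1)}$ cannot decrease, so it never vanishes if it starts positive.

Now let $\sum\theta_k=\infty$. By (\ref{eq:regular}), the nonincreasing sequence $\bar\theta_k=\sup_{l\ge k}\theta_l$ lies between $\theta_k$ and $C_0\theta_k$. So $\bar M_k=M_0/(\bar\theta_1\cdots\bar\theta_k)$ satisfies $M_k\le C_0^k\bar M_k$. For $\rho=0$ an exact control vanishes after a finite time. By Lemma \ref{lem:classical}(b), applied to $(\bar M_k)$, it vanishes identically. This is impossible if $x(0)\ne0$.

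\emph{Sufficiency.} Assume (\ref{eq:DC}). We first build a limiter that enforces finitely many of the bounds. It is essential that its memory does not depend on their number.

\begin{lemma}
\label{lem:limiter}
For every $\lambda>1$ there is $S>0$ such that, for every $K$, there is a time invariant operator $H_K:C^\infty(\R)\to C^K(\R)$ with memory $S$ and these properties.
\begin{itemize}
\item[(a)] $\|H_Kw\|_K\le\lambda^3$ for every $w$.
\item[(b)] $H_Kw(t)=w(t)$ if $w$ coincides on $[t-S,t]$ with a function $g$ such that $\|g\|_{K,[t-S,t+S]}\le1$.
\item[(c)] $H_Kw(t)$ depends continuously on $w\in C^K[t-S,t]$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:regular}),
\[
\binom kj\frac{M_{k-j}}{M_k}=\frac1{j!}\prod_{i=1}^j(k-j+i)\,\theta_{k-j+i}\le C_0^{\,j}\frac{M_0}{M_j}.
\]
The sequence $|\phi^{(j)}|_1/M_j$ is bounded. So for large $S$, and all $k$,
\begin{equation}
\sum_{j=0}^k\binom kj|\phi_S^{(j)}|_1\frac{M_{k-j}}{M_k}\le1+M_0\sum_{j\ge1}\Big(\frac{C_0}S\Big)^j\frac{|\phi^{(j)}|_1}{M_j}\le\lambda .
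\label{eq:leibniz}
\end{equation}

Fix $K$ and write $\mathrm jw=(w,\dot w,\dots,w^{(K)})$. On the finite dimensional space of these jets,
\[
N(\zeta)=\inf\{\|g\|_{K,[0,S]}:\ g\in C^K[0,S],\ \mathrm jg(0)=\zeta\}
\]
is a norm, and $N(\zeta)\ge\max_k|\zeta_k|/M_k$. On the ball $N\le\lambda$ there is a continuous map $\zeta\mapsto E_\zeta\in C^K[0,S]$ with $\mathrm jE_\zeta(0)=\zeta$ and $\|E_\zeta\|_{K,[0,S]}\le\lambda^2$. Indeed, near a point $\zeta^0$ take a function of norm less than $\lambda^2$ with jet $\zeta^0$, and add the Taylor polynomial with jet $\zeta-\zeta^0$. Then combine finitely many such local choices by a partition of unity in $\zeta$.

For a starting time $a$ and a level $\ell\in(1,\lambda)$ define $g_{a,\ell}$ on $[a,a+S]$ as follows. If $N(\mathrm jw(a))\ge\ell$, it is zero. Otherwise it equals $w$ until the first time $t_*$ at which $N(\mathrm jw(t_*))=\ell$, if there is one, and it equals $E_{\mathrm jw(t_*)}(\cdot-t_*)$ afterwards. In all cases $g_{a,\ell}$ is $C^K$, has norm at most $\lambda^2$, and depends causally on $w$. Put
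\[
H_Kw(t)=\frac1{\lambda-1}\int_1^\lambda\!\int_{t-S}^t\phi_S(t-a)\,g_{a,\ell}(t)\,da\,d\ell .
\]
The integrand, extended by zero, is $C^K$ in $t$ with bounded derivatives. Differentiating under the integral and using (\ref{eq:leibniz}) gives (a). Under the hypothesis of (b), $N(\mathrm jw)\le1$ on $[t-S,t]$, so $g_{a,\ell}(t)=w(t)$ for all $a$ and $\ell$ in the integral.

For (c), fix $w$ and $a$. The continuous function $N(\mathrm jw)$ has at most countably many local maximum values on $[a,t]$. Exclude these values of $\ell$, and also $\ell=N(\mathrm jw(a))$. For any other $\ell$, the function either starts above $\ell$, or stays below $\ell$, or exceeds $\ell$ at times arbitrarily close to $t_*<t$. Each case persists under small changes of $w$, and in the last one the first hitting time is continuous at $w$. So $g_{a,\ell}(t)$ is continuous at $w$, and dominated convergence gives (c).
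\end{IEEEproof}

The next lemma joins the slow part of one signal to the fast part of another, with almost no increase in any derivative bound. The first signal needs only finitely many derivatives.

\begin{lemma}
\label{lem:crossover}
For every $\lambda>1$ and $T>0$ there are an integer $K$ and smooth probability densities $\Phi,\psi$ supported in $[0,T]$ such that
\[
\|\Phi*r+g-\Phi*\psi*g\|\le\lambda\max\{\|r\|_K,\|g\|\}\qquad\text{for all } r\in C^K(\R),\ g\in C^\infty(\R).
\]
\end{lemma}

\begin{IEEEproof}
Take an integer $P$ with $1+4/P\le\lambda$, and put $k_0=0$. For $l=1,\dots,P$ choose first $h_l\in(0,T]$ and then, by (\ref{eq:phi}), $k_l>k_{l-1}$ such that
\[
2h_lM_{k+1}\le M_k/P\quad(k\le k_{l-1}),\qquad h_l^{-k}|\phi^{(k)}|_1M_0\le M_k/P\quad(k\ge k_l).
\]
Set $K=k_P$, $\Phi=P^{-1}\sum_l\phi_{h_l}$ and $\psi=\phi_{\min h_l}$. Let $\|r\|_K,\|g\|\le1$. The function to be estimated is the average of the functions
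\[
g_l=\phi_{h_l}*r+g-\phi_{h_l}*\psi*g .
\]
If $k\le k_{l-1}$, the $k$th derivative of the last two terms together is at most $2h_lM_{k+1}$, so $|g_l^{(k)}|\le(1+1/P)M_k$. If $k\ge k_l$, put all derivatives of the two convolutions on $\phi_{h_l}$ to get $|g_l^{(k)}|\le(1+2/P)M_k$. If $k_{l-1}<k<k_l$, then $|g_l^{(k)}|\le3M_k$. For a given $k$ this last case occurs for at most one $l$. So the average is at most $(1+4/P)M_k$.
\end{IEEEproof}

We now combine infinitely many limiters.

\begin{lemma}
\label{lem:Q}
For every $\kappa'>1$ there is a continuous, time invariant operator $Q$ with a finite memory $T$ such that
\begin{itemize}
\item[(a)] $\|Q\sigma\|\le\kappa'$ for every $\sigma$;
\item[(b)] if $\sigma=\rho+\nu^{(n)}+e$ on $(t-T,t)$, with $\|\rho\|_{[t-T,t+T]}\le1$ and $|\nu|,|e|\le\eps$, then $|Q\sigma(t)-\rho(t)|\le\omega(\eps)$.
\end{itemize}
Here $\omega$ is a fixed function with $\omega(0)=0$ and $\omega(\eps)\to0$ as $\eps\to0$.
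\end{lemma}

\begin{IEEEproof}
Choose $\lambda>1$ and $\lambda_j>1$ with $\lambda^3\prod_{j\ge1}\lambda_j\le\kappa'$. Take $S$ from Lemma \ref{lem:limiter}. Take $K_j,\Phi_j,\psi_j$ from Lemma \ref{lem:crossover}, with constant $\lambda_j$ and supports in $[0,4^{-j}]$. Let $\mathcal R_jg=g-\Phi_j*\psi_j*g$ and define
\begin{equation}
r_j=H_{K_j}(\psi_j*\sigma),\qquad Q\sigma=\sum_{j\ge1}\mathcal R_1\cdots\mathcal R_{j-1}(\Phi_j*r_j).
\label{eq:Q}
\end{equation}
Every term has memory less than $T=S+1$. The $J$th partial sum is
\[
\Phi_1*r_1+\mathcal R_1\Big(\Phi_2*r_2+\mathcal R_2\big(\cdots+\mathcal R_{J-1}(\Phi_J*r_J)\big)\Big).
\]
We have $\|r_j\|_{K_j}\le\lambda^3$. Applying Lemma \ref{lem:crossover} from the inside out, starting with $g=0$, shows that this sum, and also $\Phi_J*r_J$, has norm at most $\kappa'$.

Each $\mathcal R_j$ satisfies $\sup|\mathcal R_jg|\le2\sup|g|$ and $\sup|\mathcal R_jg|\le2\cdot4^{-j}\sup|\dot g|$. Hence
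\begin{equation}
|\mathcal R_1\cdots\mathcal R_jg(t)|\le2^{-j}\sup_{[t-1,t]}|\dot g|\qquad(j\ge1).
\label{eq:tail}
\end{equation}
So the series (\ref{eq:Q}) converges uniformly in $t$ and $\sigma$. Its terms depend continuously on $\sigma$ by Lemma \ref{lem:limiter}(c), and therefore $Q$ is continuous. The bound (a) passes to the limit by the Arzel\`a--Ascoli theorem.

Consider (b) with $\eps=0$. Convolution with a probability density preserves the bounds on $\rho$. By Lemma \ref{lem:limiter}(b), $r_j=\psi_j*\rho$ at all times that enter $Q\sigma(t)$. The $J$th partial sum then telescopes to $\rho(t)-\mathcal R_1\cdots\mathcal R_J\rho(t)$, which tends to $\rho(t)$ by (\ref{eq:tail}).

If the error in (b) did not tend to zero uniformly, there would be a sequence of data with $\eps\to0$ and error bounded away from zero. Shift $t$ to $0$. A subsequence of the perturbations converges in $C^\infty[-T,T]$ to some $\rho$ of norm at most one. For each $j$, $\psi_j*\sigma$ then converges to $\psi_j*\rho$, with all derivatives, at the times that enter $Q\sigma(0)$. Hence $Q\sigma(0)\to Q\rho(0)=\rho(0)$, a contradiction.
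\end{IEEEproof}

To finish, take $1<\kappa'<\kappa$, and $\eta$ so small that $\|p\|\le\kappa-\kappa'$. Then (\ref{eq:controller}) has bounds $\kappa M_k$. In the loop (\ref{eq:loop}), for $t>0$,
\[
\sigma=\rho+\nu^{(n)}+e,\qquad\Delta=\rho+e-z,\qquad e=\alpha*u-u,\qquad |e^{(k)}|\le\mu\kappa M_{k+1}.
\]
In the ideal loop $\Delta$ is bounded by $(1+\kappa)M_0$ and vanishes for $t\ge T$. Lemma \ref{lem:nominal} with $\delta=0$ gives exactness.

In general, $\sup_{t\ge T}|\Delta|\to0$ as $(\eps,\mu)\to0$. By Lemma \ref{lem:nominal}, $[x]$ and $[y^{(n)}]=[p+\Delta]$ tend to zero. Each derivative of $y^{(n)}=u+\rho+e$ is bounded uniformly for $\mu\le1$. The Landau--Kolmogorov interpolation inequality then gives $[y^{(k)}]\to0$ for every $k>n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:mech}}

Use (\ref{eq:nominal}) with $\eta=1$ and with $\phi$ chosen for the sequence $k!^s$. Let $R_1\ge R_0+1$ be given by Lemma \ref{lem:nominal} for $|x(t_0)|\le R_0+1$, and put $R=R_1+1$.

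Multiply the output of the controller by $C_R^{-3}$, and absorb this factor in $b$. By (\ref{eq:gevreydata}), the new $b$ satisfies $|I-b|\le\vartheta:=(1-C_R^{-4})^{1/2}<1$ for $|x|\le R$. Choose $1<\kappa'<\kappa\le2$ with $\vartheta\kappa<1$. Then choose $U$ so large that
\[
C_R+\vartheta\kappa U\le U,\qquad |p^{(k)}|\le(\kappa-\kappa')\,U\,k!^s\quad(k\ge0).
\]
Take $Q$ from Lemma \ref{lem:Q} for the sequence $Uk!^s$, and speed it up by a factor $\Lambda\ge1$. It then satisfies Lemma \ref{lem:Q} for $M_k=U\Lambda^kk!^s$, with $T/\Lambda$ in place of $T$, and $\|u\|\le\kappa$. The plant is $y^{(n)}=u+\rho$ with $\rho=f+(b-I)u$. The constants $C$ below do not depend on $\Lambda$ or on the order of differentiation.

We claim that, for large $\Lambda$, $|\rho^{(k)}|\le M_k$ for all $k$ as long as $|x|\le R$. For $k=0$ this is the choice of $U$. Assume it for all orders below $k$, and put $X=(t,x)$. For $1\le j\le k$, each block of $X^{(j)}$ is a constant, a block of $x$, or a derivative of $u+\rho$ of order at most $j-1$. Hence
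\[
|X^{(j)}|\le C\Lambda^{j-1}(j-1)!^s=\frac C\Lambda\,\Lambda^j\,j!^s\,j^{-s}.
\]
For $F=f$ or $F=b$, Fa\`a di Bruno's formula reads
\[
\frac{(F\circ X)^{(j)}}{j!}=\sum_{l=1}^j\frac1{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}D^lF\Big(\frac{X^{(j_1)}}{j_1!},\dots,\frac{X^{(j_l)}}{j_l!}\Big).
\]
In the inner sum $l!\,j_1!\cdots j_l!\le j!$. Moreover some $j_i$ is at least $j/l$, so the sum of the products $(j_1\cdots j_l)^{-s}$ is at most $l^{s+1}Z^{l}j^{-s}$, where $Z=\sum_{i\ge1}i^{-s}<\infty$. For large $\Lambda$ we obtain
\[
|(F\circ X)^{(j)}|\le\Lambda^jj!^sj^{-s}\,C_R\sum_{l\ge1}l^{s+1}\Big(\frac C\Lambda\Big)^l\le\frac{C}{\Lambda}\,\Lambda^jj!^sj^{-s}.
\]
Leibniz' rule and $\binom kj j!^s(k-j)!^s\le k!^s$ now give
\[
|\rho^{(k)}|\le\Big(\frac{C}{\Lambda U}+\vartheta\kappa+\frac{C\kappa Z}{\Lambda}\Big)M_k\le M_k ,
\]
if $\Lambda$ is large, independently of $k$. This proves the claim.

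While $|x|\le R$ we also have $|\dot x|\le C$. Increase $\Lambda$ so that $CT/\Lambda<1/2$, and fix it. Suppose that $|x|$ first reaches $R$ at a time $t^*$, which must exceed $2T/\Lambda$. By the claim and Lemma \ref{lem:Q}(b), $|\Delta|=|\rho-z|\le\omega(\eps)$ on $[T/\Lambda,t^*-T/\Lambda]$. For small $\eps$, Lemma \ref{lem:nominal} gives $|x(t^*-T/\Lambda)|\le R_1$. Then $|x(t^*)|<R$, a contradiction.

So $|x|<R$ and $\|\rho\|_{[0,\infty)}\le1$, and the conclusions follow as for Theorem \ref{th:main}. For existence, replace $x$ in $f$ and $b$ by its projection onto the ball of radius $R$ and use the argument of Section \ref{sec:nominal}. The solution obtained never leaves that ball. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:accuracy}}

\emph{The filters.} Put
\[
h_j=\tfrac1{40}\,j^{-s-2},\qquad \Pi_j=\pi_{h_j}*\pi_{h_{j+1}}*\cdots,\qquad\psi_j=\phi_{jh_j},\qquad T_j=\tfrac12\,j^{1-s}.
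\]
The density $\Pi_j*\psi_j$ is supported in $[0,3jh_j]$. Give the polynomials of degree less than $j$ the supremum norm on $[-T_j,0]$. By Markov's inequality, differentiation has norm at most $2j^2/T_j=4j^{s+1}$ on this space. By Taylor's formula, convolution with $\Pi_j*\psi_j$ differs from the identity by at most $e^{0.3}-1<1/2$. So it has an inverse of norm at most $2$.

Evaluate this inverse at $0$, and represent the resulting functional by a measure, using the Hahn--Banach and Riesz theorems. We get a signed measure $P_j$ on $[0,T_j]$, with $|P_j|_1\le2$, such that
\[
F_j=\Pi_j*\psi_j*P_j
\]
reproduces all polynomials of degree less than $j$. Put $F_0=0$, $D_1=\psi_1*P_1$ and
\[
D_j=\psi_j*P_j-\pi_{h_{j-1}}*\psi_{j-1}*P_{j-1}\qquad(j\ge2).
\]
Then $\Pi_j*D_j=F_j-F_{j-1}$. Convolution with $\Pi_j$ is injective on polynomials, so $D_j$ annihilates those of degree less than $j-1$. With $N=n(s+1)$,
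\begin{equation}
|F_j|_1\le2,\qquad|D_j|_1\le4,\qquad|\Pi_j'|_1\le80\,j^{s+2},\qquad|\psi_j^{(n)}|_1+|D_j^{(n)}|_1\le Cj^{N}.
\label{eq:norms}
\end{equation}
Both $F_j$ and $D_{j+1}$ are supported in $[0,L_j]$, where $L_j=T_j+3jh_j<1$, and
\[
L_j^{\,j}M_j/j!\le\Big(\frac12+\frac3{40j^2}\Big)^j\le\frac32\,2^{-j}.
\]
Taylor's formula gives, for $t\ge1$ and $j\ge1$,
\begin{equation}
|\rho-F_j*\rho|\le5\cdot2^{-j},\qquad|D_j*\rho|\le12\cdot2^{-j}.
\label{eq:approx}
\end{equation}

\emph{The integral term.} Use (\ref{eq:controller}) and (\ref{eq:nominal}) with $\eta=1$ and
\begin{equation}
z=\sum_{j\ge1}\Pi_j*\sat_{26\cdot2^{-j}}(D_j*\sigma).
\label{eq:Q2}
\end{equation}
This is the first state of the infinite chain $z_j=\pi_{h_j}*\big(z_{j+1}+\sat_{26\cdot2^{-j}}(D_j*\sigma)\big)$, each link of which integrates over a moving window. The series converges uniformly, so it defines a continuous operator with memory $2$.

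By Lemma \ref{lem:classical}(a), $|\Pi_j^{(k)}|_1\le80^k\big(k!\binom{j+k-1}k\big)^{s+2}$. For $0<a<1$ the binomial series gives $\binom{j+k-1}k\le a^{-k}(1-a)^{-j}$. Choose $a$ with $(1-a)^{-s-2}<2$ and sum over $j$. This gives $|z^{(k)}|\le C^{k+1}k!^{s+2}$ for every $\sigma$, so the controller has the stated bounds.

In the ideal loop no stage saturates after $t=1$, by (\ref{eq:approx}). So $z=\lim_JF_J*\rho=\rho$ for $t>2$, and Lemma \ref{lem:nominal} gives exactness.

\emph{Accuracy.} Let $(\eps,\mu)\ne0$ be small. For a small constant $c_0$, fixed below, let $J^*$ be the largest $J$ with
\begin{equation}
\eps J^N\le c_0\,2^{-J},\qquad\mu J^{s+2}\le c_0 .
\label{eq:J}
\end{equation}
One of these inequalities fails at $J^*+1$, and $J^*\le\log_2(1/\eps)$. So $2^{-J^*}$ is bounded by the right hand side of (\ref{eq:accuracy}). By Lemma \ref{lem:nominal} it suffices to show that $[\Delta]\le C2^{-J^*}$.

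If $\mu=0$, then (\ref{eq:norms}), (\ref{eq:approx}) and (\ref{eq:J}) show that stages $1,\dots,J^*$ do not saturate after $t=1$. Hence $|\Delta|\le C2^{-J^*}$ for all $t>2$. This also proves the last assertion of the theorem.

For general $\mu$, write $\mathcal Eg=\alpha*g-g$. If $\dot g$ is bounded, then $\mathcal Eg=-\bar\alpha*\dot g$, where $\bar\alpha(r)=\alpha((r,\infty))$ for $r\ge0$ and $|\bar\alpha|_1\le\mu$. With the bounded function $\varrho=\rho+\mathcal Eu$ we have, for $t>0$,
\[
\sigma=\varrho+\nu^{(n)},\qquad\Delta=\varrho-z .
\]
We use two facts. First, $[m*g]\le|m|_1[g]$ for bounded $g$ and a finite measure $m$ on $[0,\infty)$. Second, $[\dot p]\le C([\Delta]+\eps)$. This follows from Lemma \ref{lem:nominal} when the right hand side is small, and from the boundedness of $\dot p$ otherwise. The constants $C$ below do not depend on $c_0$ or $J$.

Stage $1$ is eventually unsaturated, since $[D_1*\sigma]\le2+C(\mu+\eps)<13$. Suppose that stages $1,\dots,J$ are eventually unsaturated, with $J\le J^*$. For large $t$, the function $w=z-F_J*\varrho$ is then the sum of $\Pi_J*\psi_J^{(n)}*P_J*\nu$ and the terms $j>J$ of (\ref{eq:Q2}). By (\ref{eq:norms}) and (\ref{eq:J}),
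\[
[w]\le C2^{-J},\qquad[\dot w]\le CJ^{s+2}2^{-J}.
\]
Since $u=p-F_J*\varrho-w$, we have $\varrho+\mathcal E(F_J*\varrho)=\rho+\mathcal E(p-w)$. For small $c_0$, $|\bar\alpha*F_J'|_1\le160\mu J^{s+2}\le1/2$. A Neumann series gives a measure $m$ on $[0,\infty)$ with $|m|_1\le2$ and
\begin{equation}
\varrho=m*\rho+m*\mathcal E(p-w).
\label{eq:neumann}
\end{equation}
Insert this in $\Delta=\varrho-F_J*\varrho-w$ and use (\ref{eq:approx}):
\[
[\Delta]\le10\cdot2^{-J}+6\mu([\dot p]+[\dot w])+[w]\le C2^{-J}+C\mu[\Delta].
\]
As $\Delta$ is bounded and $\mu\le c_0$, this gives $[\Delta]+[\dot p]\le C2^{-J}$. Using (\ref{eq:neumann}) once more,
\[
[D_{J+1}*\sigma]\le24\cdot2^{-J-1}+8\mu([\dot p]+[\dot w])+C\eps J^N\le(24+Cc_0)\,2^{-J-1}.
\]
Fix $c_0$ so small that also $Cc_0<2$. Then stage $J+1$ is eventually unsaturated. By induction $[\Delta]\le C2^{-J^*}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:lower}}

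We construct a perturbation that the noise can hide up to a given time. Let $k$ be the largest integer with $\eps\,(11e^s)^kn!^s\le1$, so that $k$ is comparable to $\log(1/\eps)$. Put
\[
h_i=2^{s+2}\max\{i,k\}^{-s},\qquad T=2\sum_{i\ge1}h_i .
\]
Then $T$ is comparable to $k^{1-s}$, and $k/T\le2/h_i$ for all $i$. Let $\chi$ be the convolution of the indicator of $[-T/2,T/2]$ with centred copies of all the $\pi_{h_i}$. It is supported in $[-T,T]$, equals one on $[-T/4,T/4]$, and satisfies $|\chi^{(l)}|\le\prod_{i\le l}(2/h_i)$. With the Chebyshev polynomial $\mathsf T_k$ define
\[
q(t)=\mathsf T_k(1+2t/T),\qquad g=\eps\chi q .
\]
Then $|g|\le\eps$ on $(-\infty,0]$.

On the complex disc $|t|\le2T$ we have $|q|\le11^k$. Since $q$ has degree $k$, Cauchy's estimate gives $|q^{(l)}|\le11^k(k/T)^l$ on $[-T,T]$ for all $l$. By Leibniz' rule and $\prod_{i\le l}\max\{i,k\}\le e^k\,l!$,
\[
|g^{(l)}|\le\eps\,11^k\prod_{i\le l}\frac4{h_i}\le\eps\,(11e^s)^k\,(2^{-l}l!)^s .
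\]
Since $2^{-(n+j)}(n+j)!\le n!\,j!$, it follows that $\|g^{(n)}\|\le1$.

Fix any $t_0>T$, and take a solution $(y_1,u_1)$ for $\rho=0$ and $\nu=0$. Now take $\rho=g^{(n)}(\cdot-t_0)$, with $\nu=-g(\cdot-t_0)$ up to $t_0$ and $\nu=0$ afterwards. Up to $t_0$ the control $u_1$ produces the same measurement. So there is a solution $(y_2,u_2)$ with $u_2=u_1$ on $[0,t_0]$, and
\begin{equation}
y_2^{(n)}-y_1^{(n)}=g^{(n)}(\cdot-t_0)+u_2-u_1 .
\label{eq:two}
\end{equation}

(a) We have $\mathsf T_k^{(n)}(1)=\prod_{i=0}^{n-1}(k^2-i^2)/(2i+1)$. So (\ref{eq:two}) at $t_0$ gives
\[
2W(\eps)\ge g^{(n)}(0)\ge c\,\eps\,(k^2/T)^n\ge c\,\eps\,k^{n(s+1)}.
\]

(b) We may assume $s<s'<s+2$. Put $h=c_1k^{1-s'}$, so that $h/T\to0$ as $\eps\to0$. All derivatives of $u_2-u_1$ vanish at $t_0$. By Taylor's formula,
\[
|(u_2-u_1)(t_0+h)|\le2C^{k+1}k!^{s'-1}h^k\le2C(Cc_1)^k\le\eps
\]
if $c_1$ is a small enough constant. On the other hand,
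\[
q(h)\ge\tfrac12\big(1+2\sqrt{h/T}\big)^k\ge\tfrac12\exp\big(c\,k^{(s+2-s')/2}\big).
\]
The Taylor coefficients of $q$ at $0$ are nonnegative, $q^{(l)}(0)\le(2k^2/T)^l$, and $h\le\min\{1,T/4\}$. Hence $q^{(n)}(h)\ge q(h)-Ck^{2n}$. By (\ref{eq:two}) at $t_0+h$, we have $2W(\eps)\ge\eps\,(q^{(n)}(h)-1)$. So $W(\eps)/\eps$ grows faster than every power of $k$.

(c) Let $\Omega=2\pi/\mu$ and $\rho=\exp(-s\Omega^{1/s})\sin\Omega t$. It satisfies (\ref{eq:class}), because $\Omega^{j/s}/j!\le\exp(\Omega^{1/s})$ for all $j$. The Fourier transform of $\pi_\mu$ vanishes at $\Omega$. So for bounded $u$ the long time average of $(\pi_\mu*u)e^{-i\Omega t}$ is zero. The average of $y^{(n)}e^{-i\Omega t}$ therefore has modulus $\frac12\exp(-s\Omega^{1/s})$, and this is a lower bound for $[y^{(n)}]$. \hfill$\blacksquare$

\section{Example}
\label{sec:example}

We illustrate the hypotheses by calculation; no simulations are reported. Take the pendulum of \cite{Mor15},
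\[
\ddot y=-\frac gl\sin y+\frac1{ml^2}\,u+0.4\sin t,\qquad g=9.815,
\]
but with unknown $m\in[1,2]$ and $l\in[0.5,1]$. Condition (\ref{eq:gevreydata}) holds for every $s>1$. By Theorem \ref{th:mech}, one controller that reads only the angle brings all these pendulums to rest in finite time, from any prescribed bounded set. Every derivative of its torque has a bound that no measurement error can violate.

Here $b\in[1/2,4]$. The best constant scaling of the input, by $4/9$, gives $|1-b|\le7/9$. So the proof needs $\kappa<9/7$, and a compensator that merely doubled the derivative bounds would not suffice.

For the double integrator with $M_k=k!^2$, noise $\eps$ and an input delay $\mu$, the guaranteed orders of the acceleration error are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Controller & Noise & Delay\\
\hline
Relay behind one integrator & $\eps^{1/3}$ & $\mu$\\
Relay behind $j$ integrators & $\eps^{j/(j+2)}$ & $\mu^{j}$\\
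Theorem \ref{th:accuracy} & $\eps(\log(1/\eps))^6$ & $\exp(-c\mu^{-1/4})$\\
\hline
\end{tabular}
\end{center}

Finally, the sequences with $M_k/M_{k-1}=k(\log(k+1))^a$, $a\ge0$, are regular. For them an exact controller with bounds $\kappa M_k$ exists if and only if $\kappa>1$ and $a>1$.

\section{Conclusion}
\label{sec:conclusion}

For a chain of integrators and a regular sequence of derivative bounds, the discontinuity of the integral controller can be removed from every derivative of the control. Exact finite time rejection within the bounds of the perturbation, enlarged by any factor greater than one, is possible precisely when the Denjoy--Carleman series converges. The same compensator gives semiglobal exact tracking for uncertain fully actuated mechanical systems with Gevrey data. For the scalar chain with Gevrey perturbations, optimal noise accuracy costs exactly two orders of Gevrey regularity in the control.

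The controllers have infinitely many stages, and we have not optimized their constants. Two questions remain open: the best exponent of $\mu$ in (\ref{eq:accuracy}), and whether that accuracy can be kept for the uncertain plant (\ref{eq:nonlinear}).

\begin{thebibliography}{19}
\bibitem{Mor15} Moreno, J. A. (2015). Discontinuous integral control for mechanical systems. arXiv:1511.09139.
\bibitem{Lev93} Levant, A. (1993). Sliding order and sliding accuracy in sliding mode control. {\em Int. J. Control} \textbf{58}, 1247--1263.
\bibitem{Lev03} Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. {\em Int. J. Control} \textbf{76}, 924--941.
\bibitem{Lev05} Levant, A. (2005). Homogeneity approach to high-order sliding mode design. {\em Automatica} \textbf{41}, 823--830.
\bibitem{Kam16} Kamal, S., J. A. Moreno, A. Chalanga, B. Bandyopadhyay and L. Fridman (2016). Continuous terminal sliding-mode controller. {\em Automatica} \textbf{69}, 308--314.
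\bibitem{Tor17} Torres-Gonz\'alez, V., T. Sanchez, L. Fridman and J. A. Moreno (2017). Design of continuous twisting algorithm. {\em Automatica} \textbf{80}, 119--126.
\bibitem{Chi15} Chitour, Y., M. Harmouche and S. Laghrouche (2015). Higher order super-twisting algorithm for perturbed chains of integrators of arbitrary order. arXiv:1507.07893.
\bibitem{Mer20} Mercado-Uribe, \'A. and J. A. Moreno (2020). Discontinuous integral action for arbitrary relative degree in sliding-mode control. {\em Automatica} \textbf{118}, 109018.
\bibitem{Zap26} Zapf, M., B. Andritsch, L. Fridman and M. Horn (2026). Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.
\bibitem{Boi05} Boiko, I. and L. Fridman (2005). Analysis of chattering in continuous sliding-mode controllers. {\em IEEE Trans. Automat. Control} \textbf{50}, 1442--1446.
\bibitem{LevFri10} Levant, A. and L. Fridman (2010). Accuracy of homogeneous sliding modes in the presence of fast actuators. {\em IEEE Trans. Automat. Control} \textbf{55}, 810--814.
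\bibitem{Ohn96} Ohnishi, K., M. Shibata and T. Murakami (1996). Motion control for advanced mechatronics. {\em IEEE/ASME Trans. Mechatronics} \textbf{1}, 56--67.
\bibitem{See23} Seeber, R. and H. Haimovich (2023). Optimal robust exact differentiation via linear adaptive techniques. {\em Automatica} \textbf{148}, 110725.
\bibitem{Lev17} Levant, A., M. Livne and X. Yu (2017). Sliding-mode-based differentiation and its application. {\em IFAC-PapersOnLine} \textbf{50}(1), 1699--1704.
\bibitem{Lar00} Laroche, B., P. Martin and P. Rouchon (2000). Motion planning for the heat equation. {\em Int. J. Robust Nonlinear Control} \textbf{10}, 629--643.
\bibitem{Hor90} H\"ormander, L. (1990). {\em The Analysis of Linear Partial Differential Operators I}. 2nd ed., Springer.
\bibitem{Art82} Artstein, Z. (1982). Linear systems with delayed controls: a reduction. {\em IEEE Trans. Automat. Control} \textbf{27}, 869--879.
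\bibitem{Har93} Harmand, P., D. Werner and W. Werner (1993). {\em M-Ideals in Banach Spaces and Banach Algebras}. Lecture Notes in Mathematics 1547, Springer.
\bibitem{Lep90} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.} \textbf{35}, 454--466.
\end{thebibliography}

\end{document}
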